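# Exact Convergence Rates in Nonlinear Two-Time-Scale Stochastic Approximation with State (Time)-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Xu, and Zhang (2025) proved polynomial rates for nonlinear two-time-scale stochastic approximation when the noise variances are bounded by powers $\delta_{ij}\in[0,1)$ of the two squared residuals. We improve their exponent for every choice of the four powers, and we show that the new exponent is optimal among all step-size rules, including adaptive ones. We also determine the minimax exponent over all algorithms. Both exponents equal $1/(1-\min\delta_{ij})$, except when the power linking the slow noise to the fast residual is positive and strictly the smallest. In that regime, separated time scales are polynomially faster than proportional $1/k$ step sizes, and a nested method can be polynomially faster still. For time-dependent noise we obtain the optimal rate with no restriction on the two decay exponents.

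## 1 Introduction

Stochastic approximation (SA), which goes back to Robbins and Monro (1951), solves an equation from noisy evaluations. Its two-time-scale version (Borkar 1997) solves a coupled system $f(x^*,y^*)=0$, $g(x^*,y^*)=0$ through

$$
x_{k+1}=x_k-\alpha_k[f(x_k,y_k)+\xi_k],\qquad
y_{k+1}=y_k-\beta_k[g(x_k,y_k)+\psi_k]. \tag{1}
$$

Here $x_k\in\mathbb R^{d_1}$ is the fast variable, $y_k\in\mathbb R^{d_2}$ is the slow variable, and $\xi_k,\psi_k$ are martingale differences.

When the noise weakens near the solution, the mean-square error can decay faster than $1/k$. Chen, Xu, and Zhang (2025), abbreviated CXZ below, describe this effect with four exponents $\delta_{ij}$ and prove an upper bound on the error. We determine the best rate that (1) can guarantee in their model, and the best rate that any algorithm can guarantee.

### 1.1 Motivating Applications

**SGD with Polyak–Ruppert averaging.** Taking $f=\nabla F(x)$, $g=y-x$ and $\psi_k=0$ makes $y_k$ a weighted average of stochastic gradient iterates (Polyak and Juditsky 1992). If the gradient noise has variance of order $\|x-x^*\|^{2\delta}$, CXZ obtain the exponent $(2-\delta)/(3-3\delta)$. We obtain $1/(1-\delta)$.

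**Stochastic bilevel optimization.** Here $f$ is the gradient of the inner objective and $g$ is a surrogate for the outer gradient (Ghadimi and Wang 2018; Shen and Chen 2022). The noise in $g$ may depend on how well the inner problem has been solved. Our results identify when solving it more accurately improves the outer rate.

### 1.2 Related Works

For noise that does not vanish, Konda and Tsitsiklis (2004) established the $1/k$ rate for linear systems, and Doan (2023) proved $\mathcal O(k^{-2/3})$ for nonlinear ones. The rate $\mathcal O(1/k)$ was reached under extra smoothness by Shen and Chen (2022), and under local linearity by Han, Li, and Zhang (2024). Chandak (2025) reached it for Lipschitz contractive systems, using proportional step sizes. Our upper bound for $\delta_{ij}\equiv0$ is therefore essentially his.

Sarkar and Aggarwal (2026) and Lamouri, Baudry, and Gast (2026) prove lower bounds for polynomial and constant step sizes, respectively, with non-vanishing noise. Vidyasagar (2026) gives almost sure rates with exponents below one, allowing biased noise and unbounded variance. For the state-dependent model, the closest and best result we know of is Theorem 1 of CXZ, which has no accompanying lower bound.

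We borrow several tools.

- The induction that uses Jensen's and Bernoulli's inequalities to feed error bounds back into the noise follows CXZ.
- Subtracting an averaged noise sequence from the slow iterate follows Chandak (2025); the sequence appears earlier in Bravo and Cominetti (2024). We average at rate $\alpha_k$ instead of $\beta_k$.
- Nested loops and growing batches are standard (Ghadimi and Wang 2018; Friedlander and Schmidt 2012).
- The lower bounds use Le Cam's two-point method (Tsybakov 2009), rarely informative oracles as in Arjevani et al. (2023), tangential noise (see Cox and Robinson 2023), and the variance recursion of Kalman (1960).

### 1.3 Contribution

We find two explicit exponents $t_{\rm SA}\le t_\star$, both strictly larger than that of CXZ for every $(\delta_{ij})\in[0,1)^4$.

1. Recursion (1) attains $k^{-t_{\rm SA}}$ (Theorem 1). On one fixed linear problem, no sequence of step sizes does better on any sample path (Theorem 2).
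2. The minimax rate with $n$ observations is $n^{-t_\star}$, with no logarithmic gap (Theorems 3 and 4). We characterize when $t_{\rm SA}<t_\star$.
3. An exponential rate can be guaranteed only if all four $\delta_{ij}$ equal one (Corollary 1).
4. For variances of order $k^{-\gamma_1}$ and $k^{-\gamma_2}$, the optimal exponent is $1+\min(\gamma_1,\gamma_2)$ (Theorem 5).

### 1.4 Outline

Section 2 gives the model and two basic lemmas. Section 3 treats state-dependent noise, and Section 4 treats time-dependent noise. Section 5 evaluates the exponents in examples, and Section 6 discusses the scope of the results. All proofs are in Appendix A.

## 2 Problem Setup

Norms are Euclidean. We write $\wedge$ and $\vee$ for minimum and maximum, and set $0^0=1$. The initial point is deterministic.

### 2.1 Assumptions

We use the hypotheses of CXZ, with their constants merged into $0<\mu\le1\le L$ and $\Gamma>0$.

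**Assumption 1.** For every $y$, the equation $f(x,y)=0$ has a unique solution $x=\lambda(y)$, and $\lambda$ is $L$-Lipschitz.

**Assumption 2.** For all $x,x',y,y'$,

$$
\|f(x,y)-f(x',y')\|\le L(\|x-x'\|+\|y-y'\|),\qquad
\langle x-x',f(x,y)-f(x',y)\rangle\ge\mu\|x-x'\|^2 .
$$

**Assumption 3.** The map $g$ satisfies the same Lipschitz bound. There is a point $y^*$ such that, with $x^*=\lambda(y^*)$, we have $g(x^*,y^*)=0$ and

$$
\langle y-y^*,g(\lambda(y),y)\rangle\ge\mu\|y-y^*\|^2\quad\text{for all }y .
$$

The residuals are $\hat x_k=x_k-\lambda(y_k)$ and $\hat y_k=y_k-y^*$. Let $\mathcal F_k$ be the history before the $k$-th observation. The noises satisfy $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $\mathbb E[\psi_k\mid\mathcal F_k]=0$. CXZ also mention independence, but their model (1) and their proofs use this martingale-difference property. We impose one of the following variance conditions.

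**Assumption 4 (state dependence).** For some $\delta_{ij}\in[0,1)$, with $\sigma_i(X,Y)=\Gamma(X^{\delta_{i1}}+Y^{\delta_{i2}})$,

$$
\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le\sigma_1(\|\hat x_k\|^2,\|\hat y_k\|^2),\qquad
\mathbb E[\|\psi_k\|^2\mid\mathcal F_k]\le\sigma_2(\|\hat x_k\|^2,\|\hat y_k\|^2).
$$

We put $\Delta_{ij}=1-\delta_{ij}$ and $\bar\delta=\max\delta_{ij}$.

**Assumption 5 (time dependence).** For some $\gamma_1,\gamma_2\ge0$,

$$
\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le\Gamma(k+1)^{-\gamma_1},\qquad
\mathbb E[\|\psi_k\|^2\mid\mathcal F_k]\le\Gamma(k+1)^{-\gamma_2}.
$$

A general *algorithm* chooses each query $(x_k,y_k)$ from earlier observations and its own randomness. It then observes $f(x_k,y_k)+\xi_k$ and $g(x_k,y_k)+\psi_k$. After $n$ queries it returns a point $(\tilde x,\tilde y)$. In this setting Assumption 4 refers to the residuals of the query.

### 2.2 Connection Between Assumptions and Application

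Suppose the noise field vanishes at $(x^*,y^*)$ and is $\delta$-Hölder in root mean square. Since $\|x_k-x^*\|\le\|\hat x_k\|+L\|\hat y_k\|$, Assumption 4 then holds with $\delta_{ij}\equiv\delta$.

Unequal exponents arise when the noise has several sources. For example, a bounded centered disturbance of $g$ that occurs with probability of order $\|\hat x_k\|$ contributes a term with $\delta_{21}=1/2$.

### 2.3 Lemmas

Write $X_k=\mathbb E\|\hat x_k\|^2$ and $Y_k=\mathbb E\|\hat y_k\|^2$, and fix

$$
\eta=\frac{\mu}{8L^4},\qquad K=\frac{72L^6}{\mu},\qquad D=\frac{4K}{\mu}.
$$

**Lemma 1.** *Let Assumptions 1–3 hold, let the noises be square integrable, and run (1) with deterministic $\alpha_k,\beta_k\in(0,\eta]$. There is a sequence $Z_k$ with $Z_0=X_0$ and $X_k\le2Z_k$ such that*

$$
Z_{k+1}\le(1-\mu\alpha_k)Z_k+K\frac{\beta_k^2}{\alpha_k}(Z_k+Y_k)+\alpha_k^2\,\mathbb E\|\xi_k\|^2+K\beta_k^2\,\mathbb E\|\psi_k\|^2, \tag{2}
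$$

$$
Y_{k+1}\le(1-\mu\beta_k)Y_k+K\beta_kZ_k+\beta_k^2\,\mathbb E\|\psi_k\|^2. \tag{3}
$$

*Proof.* See Appendix A.1.

In the corresponding estimate of CXZ, the slow noise enters the fast recursion with weight $\beta_k^2/\alpha_k$. In (2) the weight is $\beta_k^2$, although $\lambda$ is only Lipschitz. We also keep the two recursions separate, because the two residuals may decay at different rates.

Given $a\in(0,1]$ and $s\ge1$, put $n_k=k+1+k_0$ and consider the step sizes

$$
\alpha_k=\frac{\alpha}{n_k^{a}},\quad \beta_k=\frac{\beta}{n_k},\qquad
\beta\ge\frac{2s}{\mu},\quad \alpha\ge2D\beta,\quad k_0\ge(\alpha/\eta)^{1/a}. \tag{4}
$$

**Lemma 2.** *In the setting of Lemma 1, let $t\ge1$ and $s=t+1-a$, and use (4). Suppose there are $\Lambda>0$ and $p\in[0,1)$ such that, for every $M\ge1$ and $k\ge0$, the bounds*

$$
X_k\le2Mn_k^{-s},\qquad Y_k\le DMn_k^{-t} \tag{5}
$$

*imply*

$$
\mathbb E\|\xi_k\|^2\le\Lambda M^pn_k^{a-s},\qquad \mathbb E\|\psi_k\|^2\le\Lambda M^pn_k^{1-t}. \tag{6}
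$$

*Then (5) holds for all $k$ whenever $M\ge1\vee n_0^s(X_0+Y_0)$ and $(\alpha+K\beta)\Lambda M^{p-1}\le\mu/4$.*

*Proof.* See Appendix A.2.

## 3 Convergence Under State-Dependent Noise Assumptions

Define $t_0=1/(1-\min_{i,j}\delta_{ij})$ and

$$
t_{\rm SA}=\min\left\{\frac1{\Delta_{11}},\ \frac1{\Delta_{12}},\ \frac1{\Delta_{22}},\ 1+\frac{2\delta_{21}}{\Delta_{11}+\Delta_{21}},\ \frac{2+\delta_{21}}{2-\delta_{21}-\delta_{12}\delta_{21}}\right\}, \tag{7}
$$

$$
t_\star=\min\left\{\frac1{\Delta_{11}},\ \frac1{\Delta_{12}},\ \frac1{\Delta_{22}},\ 1+\frac{\delta_{21}}{\Delta_{11}},\ \frac{1+\delta_{21}}{1-\delta_{12}\delta_{21}}\right\}. \tag{8}
$$

Also let $s_\star=\Delta_{11}^{-1}\wedge(1+\delta_{12}t_\star)$. We call the parameter range

$$
0<\delta_{21}<\delta_{11}\wedge\delta_{12}\wedge\delta_{22}
$$

the *tracking regime*. In this range it pays to make $\hat x_k$ much smaller than $\hat y_k$, because doing so reduces the slow noise.

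**Lemma 3.**

*(i) Outside the tracking regime, $t_{\rm SA}=t_\star=t_0$.*

*(ii) In the tracking regime, $t_0<t_{\rm SA}\le t_\star$. Put*

$$
t=t_{\rm SA},\qquad s=\frac{t-1}{\delta_{21}},\qquad a=1+t-s,\qquad u=\delta_{11}s\wedge\delta_{12}t. \tag{9}
$$

*Then $s>t$, $\frac12<a<1$ and $s-a\le u$. If $t_{\rm SA}<1/\Delta_{22}$, then $s-a=u$ and $t_{\rm SA}<t_\star$. Otherwise $t_{\rm SA}=t_\star$.*

*(iii) For all parameters,*

$$
s_\star=1+(\delta_{11}s_\star\wedge\delta_{12}t_\star),\qquad
t_\star=s_\star\wedge\big(1+(\delta_{21}s_\star\wedge\delta_{22}t_\star)\big).
$$

*Proof.* See Appendix A.3.

In the upper bounds below, $C$ depends only on $\mu,L,\Gamma$, the noise exponents, the step-size parameters and a bound on the initial residuals.

**Theorem 1.** *Let Assumptions 1–4 hold. In the tracking regime, take $a,s$ from (9). Otherwise take $a=1$ and $s=t_0$. Then (1) with step sizes (4) satisfies, for all $k\ge0$,*

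$$
\mathbb E\|\hat x_k\|^2\le Cn_k^{-s},\qquad \mathbb E\|\hat y_k\|^2\le Cn_k^{-t_{\rm SA}}.
$$

*In particular, $\mathbb E[\|\hat x_k\|^2+\|\hat y_k\|^2]=\mathcal O(k^{-t_{\rm SA}})$.*

*Proof.* See Appendix A.4.

Theorem 1 of CXZ bounds the mean of $V_k=c(\beta_k/\alpha_k)\|\hat x_k\|^2+\|\hat y_k\|^2$, for a constant $c$, by $\mathcal O(k^{-m(a)})$. Their $a\in(\frac12,1]$ maximizes

$$
m(a)=\frac{(1+\delta_{11})a-\delta_{11}}{\Delta_{11}}\wedge\frac{a}{\Delta_{12}}\wedge\frac{(2-\delta_{21})(1-a)}{\Delta_{21}}\wedge\frac{2(1-a)}{\Delta_{22}}.
$$

For $a\in(\frac12,1)$ all four numerators are less than one, and $m(1)=0$. Hence $m(a)<t_0\le t_{\rm SA}$, so the improvement is strict for all parameters. Our bound also removes the weight $\beta_k/\alpha_k$ from the fast residual.

The next theorem shows that no other choice of step sizes improves on $t_{\rm SA}$.

**Theorem 2.** *Fix $\Gamma>0$ and $(\delta_{ij})\in[0,1)^4$. Each statement below holds for some linear problem with $d_1=d_2=4$ and a fixed initial point, satisfying Assumptions 1–4 with $\mu=L=1$.*

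*(a) There is $c>0$ such that, for every realization of the noise and all real sequences $(\alpha_k),(\beta_k)$, recursion (1) satisfies*

$$
\|\hat y_k\|^2\ge c\,k^{-t_{\rm SA}}\qquad(k\ge1).
$$

*(b) If $\alpha_k=\alpha/n_k$ and $\beta_k=\beta/n_k$, with any $\alpha,\beta>0$ and $k_0\ge0$, then $\|\hat y_k\|^2\ge c'k^{-1/\Delta_{21}}$ for some $c'>0$ and all $k\ge1$.*

*Proof.* See Appendix A.5.

Part (a) holds path by path, so it covers non-monotone, horizon-dependent and adaptive step sizes. In the tracking regime $1/\Delta_{21}=t_0<t_{\rm SA}$. Part (b) then shows that proportional $1/k$ step sizes, which are optimal under bounded variance, lose a power of $k$.

To go beyond $t_{\rm SA}$ one must change the algorithm. In (1), every use of an observation of $g$ moves the target $\lambda(y_k)$. The following method keeps the target fixed while it samples $g$.

**Nested method.** Set

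$$
\alpha=\frac{2s_\star}{\mu},\quad j_0=\lceil\alpha/\eta\rceil,\quad q=(1-\mu\eta/2)^{-1/t_\star},\quad \nu_m=4L^2Dj_0^{s_\star}q^m,\quad N_m=\lceil\nu_m\rceil .
$$

Start from $y^0=y_0$. Epoch $m=0,1,\dots$ has two stages.

1. With $y=y^m$ fixed, start from $x_0$ and make $N_m$ fast updates with step sizes $\alpha/(j+j_0)$, $0\le j<N_m$. Call the result $x^m$.
2. Average $N_m$ observations of $g$ at $(x^m,y^m)$ to obtain $\bar g^m$, and set $y^{m+1}=y^m-\eta\bar g^m$.

After $n$ queries, return $(x^m,y^m)$ for the last completed epoch $m$. If no epoch is complete, return $(x_0,y_0)$.

**Theorem 3.** *Under Assumptions 1–4, the nested method satisfies, for all $n\ge1$,*

$$
\mathbb E\|\tilde x-\lambda(\tilde y)\|^2\le Cn^{-s_\star},\qquad \mathbb E\|\tilde y-y^*\|^2\le Cn^{-t_\star}.
$$

*Proof.* See Appendix A.6.

**Theorem 4.** *Fix $\Gamma>0$ and $(\delta_{ij})\in[0,1)^4$. There is $c>0$ with the following property. For each $n\ge1$ there are two scalar affine problems satisfying Assumptions 1–4, with $\mu=L=1$ and $|x^*|,|y^*|\le1$, such that every algorithm making $n$ queries has*

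$$
\overline{\mathbb E}\,|\tilde x-\lambda(\tilde y)|^2\ge cn^{-s_\star},\qquad \overline{\mathbb E}\,|\tilde y-y^*|^2\ge cn^{-t_\star}.
$$

*Here $\overline{\mathbb E}$ averages the expectations under the two problems.*

*Proof.* See Appendix A.7.

CXZ prove exponential convergence when $\delta_{ij}\equiv1$ (their Theorem 2). The construction behind Theorem 4 gives the converse.

**Corollary 1.** *Allow $\delta_{ij}\in[0,1]$ in Assumption 4. If at least one $\delta_{ij}$ is less than one, then every algorithm has worst-case error $\mathbb E|\tilde y-y^*|^2\ge cn^{-t}$, for some $c>0$ and $t<\infty$ depending only on $\Gamma$ and $(\delta_{ij})$.*

*Proof.* See Appendix A.8.

## 4 Convergence Under Time-Dependent Noise Assumptions

When the variances depend only on time, recursion (1) is optimal among all algorithms.

**Theorem 5.** *Let Assumptions 1–3 and 5 hold, and put $t=1+(\gamma_1\wedge\gamma_2)$. Then (1), with step sizes (4) for $a=1$ and $s=t$, satisfies*

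$$
\mathbb E[\|\hat x_k\|^2+\|\hat y_k\|^2]\le Cn_k^{-t}.
$$

*Conversely, every algorithm making $n$ queries has $\mathbb E|\tilde y-y^*|^2\ge\frac12(1\wedge\frac\Gamma8)n^{-t}$ on some scalar affine problem satisfying these assumptions, with $\mu=L=1$ and $|x^*|,|y^*|\le1$.*

*Proof.* See Appendix A.9.

Theorem 3 of CXZ requires $\gamma_1-\gamma_2\in[-1,\frac12)$ and gives the exponent $(2+2\gamma_1+\gamma_2)/3$. Ours is strictly larger on that range, except at $\gamma_1-\gamma_2=-1$, where the two agree.

## 5 Numerical Examples

The table lists exact values of the exponents; no simulation is involved. The column $a$ gives the fast step-size exponent used in Theorem 1.

| $(\delta_{11},\delta_{12},\delta_{21},\delta_{22})$ | CXZ | $t_0$ | $t_{\rm SA}$ | $a$ | $t_\star$ |
|---|---|---|---|---|---|
| $(0,0,0,0)$ | $2/3$ | $1$ | $1$ | $1$ | $1$ |
| $(0.5,0.5,0.5,0.5)$ | $1$ | $2$ | $2$ | $1$ | $2$ |
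| $(0.8,0.8,0.8,0.8)$ | $2$ | $5$ | $5$ | $1$ | $5$ |
| $(0.75,0.75,0.5,0.75)$ | $6/5$ | $2$ | $20/9$ | $7/9$ | $12/5$ |
| $(0.9,0.9,0.5,0.9)$ | $15/11$ | $2$ | $50/21$ | $13/21$ | $30/11$ |

The last two rows lie in the tracking regime. There, proportional $1/k$ step sizes, optimal step sizes and optimal algorithms have three different rates.

## 6 Conclusion

Under state-dependent noise, the optimal worst-case exponent is $t_{\rm SA}$ for recursion (1) and $t_\star$ for general algorithms. They differ exactly when the parameters lie in the tracking regime and $t_{\rm SA}<1/\Delta_{22}$.

Optimality here refers to the full class defined by the variance bounds, and particular problems can converge faster. Theorem 2 uses four dimensions and scalar step sizes, and Theorem 4 uses noise with rare large values. We have not determined the best rate of (1) in lower dimensions, or the minimax rate for Gaussian noise.

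## Appendix A: Proof of Theoretical Results

### A.1 Proof of Lemma 1

Suppose $\langle e,h\rangle\ge\mu\|e\|^2$, $\|h\|\le2L^2\|e\|$ and $0<\theta\le\eta$. Then $\|e-\theta h\|^2\le(1-\frac32\mu\theta)\|e\|^2$. Young's inequality with parameter $\mu\theta/2$ gives, for any vector $r$,

$$
\|e-\theta h+r\|^2\le(1-\mu\theta)\|e\|^2+\frac{3}{\mu\theta}\|r\|^2. \tag{A.1}
$$

**Slow variable.** Assumptions 1 and 3 give $\|g(\lambda(y),y)\|\le2L^2\|y-y^*\|$. Apply (A.1) with $\theta=\beta_k$, $e=\hat y_k$, $h=g(\lambda(y_k),y_k)$ and $r=\beta_k(h-g(x_k,y_k))$. Since $\psi_k$ is conditionally centered,

$$
Y_{k+1}\le(1-\mu\beta_k)Y_k+\frac{3L^2}{\mu}\beta_kX_k+\beta_k^2\,\mathbb E\|\psi_k\|^2. \tag{A.2}
$$

**Fast variable.** Define

$$
w_0=0,\quad w_{k+1}=(1-\alpha_k)w_k-\beta_k\psi_k,\qquad z_k=y_k-w_k,\qquad e_k=x_k-\lambda(z_k).
$$

Then $z_{k+1}=z_k-\beta_kg(x_k,y_k)+\alpha_kw_k$ is $\mathcal F_k$-measurable. We have

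$$
e_{k+1}=e_k-\alpha_kf(x_k,z_k)+r_k-\alpha_k\xi_k,
$$

where $r_k=\alpha_k[f(x_k,z_k)-f(x_k,y_k)]+\lambda(z_k)-\lambda(z_{k+1})$ is also $\mathcal F_k$-measurable. It satisfies

$$
\|r_k\|\le2L\alpha_k\|w_k\|+L^2\beta_k\|\hat x_k\|+2L^3\beta_k\|\hat y_k\|.
$$

Because $f(\lambda(z_k),z_k)=0$, inequality (A.1) applies with $e=e_k$ and $h=f(x_k,z_k)$. It yields

$$
\mathbb E\|e_{k+1}\|^2\le(1-\mu\alpha_k)\mathbb E\|e_k\|^2+\frac K2\alpha_k\mathbb E\|w_k\|^2+\frac K2\frac{\beta_k^2}{\alpha_k}(X_k+Y_k)+\alpha_k^2\,\mathbb E\|\xi_k\|^2 .
$$

Since $\alpha_k\le\frac12$, we also have

$$
\mathbb E\|w_{k+1}\|^2\le(1-\tfrac32\alpha_k)\mathbb E\|w_k\|^2+\beta_k^2\,\mathbb E\|\psi_k\|^2 .
$$

Set $Z_k=\mathbb E\|e_k\|^2+K\,\mathbb E\|w_k\|^2$. Then $Z_0=X_0$, and $\|\hat x_k-e_k\|\le L\|w_k\|$ gives $X_k\le2Z_k$. Adding $K$ times the last display to the one before it proves (2). Inequality (3) follows from (A.2). ∎

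### A.2 Proof of Lemma 2

By (4), $\beta_k\le\alpha_k\le\eta$. We show by induction that $Z_k\le Mn_k^{-s}$ and $Y_k\le DMn_k^{-t}$, which implies (5). The case $k=0$ follows from the choice of $M$, as $s\ge t$.

Assume the two bounds at $k$, so that (6) holds, and write $n=n_k$. Since $0\le s-t\le2(1-a)$ and $\alpha\ge2D\beta$,

$$
K\frac{\beta_k^2}{\alpha_k}(Z_k+Y_k)\le K(1+D)\frac{\beta^2}{\alpha^2}\,\alpha_kMn^{-s}\le\frac\mu4\alpha_kMn^{-s}.
$$

By (6) and $s=t+1-a$, the noise terms in (2) sum to at most

$$
\Big(\alpha+K\frac{\beta^2}{\alpha}\Big)\Lambda M^p\alpha_kn^{-s}\le\frac\mu4\alpha_kMn^{-s}.
$$

Hence $Z_{k+1}\le(1-\mu\alpha_k/2)Mn^{-s}$.

The last two terms of (3) are at most $K\beta_kMn^{-t}$ and $\beta\Lambda M^p\beta_kn^{-t}$. Each of these is at most $\frac\mu4\beta_kDMn^{-t}$. Hence $Y_{k+1}\le(1-\mu\beta_k/2)DMn^{-t}$.

Finally, $\mu\alpha_k/2\ge\mu\beta_k/2\ge s/n\ge t/n$. The induction closes by Bernoulli's inequality in the form

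$$
n^{-r}(1-r/n)\le(n+1)^{-r}\qquad(r>0). \tag{A.3}
$$

∎

### A.3 Proof of Lemma 3

(i) Every entry of (7) and (8) is nondecreasing in each $\delta_{ij}$, and equals $1/(1-\delta)$ when all four exponents equal $\delta$. So every entry is at least $t_0$. Outside the tracking regime there are two possibilities. If one of $\delta_{11},\delta_{12},\delta_{22}$ is minimal, then one of the first three entries equals $t_0$. If $\delta_{21}=0$, then the fourth entry equals $1=t_0$.

(ii) Write $\delta=\delta_{21}$, so that $t_0=1/\Delta_{21}$. All five entries of (8) now exceed $t_0$ strictly. The last two entries of (7) can be written as

$$
\frac{1+(\Delta_{11}+\delta)}{\Delta_{21}+\Delta_{11}},\qquad \frac{1+(1+\delta)}{\Delta_{21}+(1-\delta_{12}\delta)}.
$$

Each is a mediant of $1/\Delta_{21}$ and the corresponding entry of (8), so it lies strictly between them. Thus $t_0<t\le t_\star$. The inequality $t\Delta_{21}>1$ gives $s>t$, and so $a<1$.

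We have $s-a=2s-1-t$ and $t=1+\delta s$. Therefore

$$
s-a\le\delta_{11}s\iff t\le1+\frac{2\delta}{\Delta_{11}+\Delta_{21}},\qquad
s-a\le\delta_{12}t\iff t\le\frac{2+\delta}{2-\delta-\delta_{12}\delta},
$$

and the same equivalences hold with equalities. This proves $s-a\le u$. It follows that $a\ge s-u>s-t=1-a$, so $a>\frac12$.

Both $\Delta_{11}t$ and $\Delta_{12}t$ are at most $s-u\le a<1$. Hence $t$ is strictly below the first two entries of (7). If also $t<1/\Delta_{22}$, then $t$ equals one of the last two entries, so $s-a=u$. In that case $t$ is strictly below every entry of (8). If instead $t=1/\Delta_{22}$, then $t\le t_\star\le1/\Delta_{22}$ forces $t=t_\star$.

(iii) Write $s=s_\star$ and $t=t_\star$. By definition, $s\le1+\delta_{11}s$ and $s\le1+\delta_{12}t$, with at least one equality. This is the first identity. Definition (8) says that $t$ is at most each of

$$
\frac1{\Delta_{11}},\quad 1+\delta_{12}t,\quad 1+\delta_{22}t,\quad 1+\frac{\delta_{21}}{\Delta_{11}},\quad 1+\delta_{21}(1+\delta_{12}t),
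$$

with at least one equality. The minimum of these five numbers is $s\wedge(1+\delta_{22}t)\wedge(1+\delta_{21}s)$. ∎

### A.4 Proof of Theorem 1

Let $t=t_{\rm SA}$. In both regimes $s=t+1-a$, and all second moments are finite by induction. If (5) holds, Jensen's inequality gives

$$
\mathbb E\,\sigma_i(\|\hat x_k\|^2,\|\hat y_k\|^2)\le\sigma_i(X_k,Y_k)\le2\Gamma(DM)^{\bar\delta}\,n_k^{-(\delta_{i1}s\wedge\delta_{i2}t)}.
$$

To apply Lemma 2 with $p=\bar\delta$, it suffices to check that

$$
\delta_{11}s\wedge\delta_{12}t\ge s-a,\qquad \delta_{21}s\wedge\delta_{22}t\ge t-1 .
$$

Outside the tracking regime, both follow from $s=t=t_0$, $a=1$ and $\delta_{ij}t_0\ge t_0-1$. In the tracking regime, the first is Lemma 3(ii). The second holds because $\delta_{21}s=t-1$ and $t\le1/\Delta_{22}$. ∎

### A.5 Proof of Theorem 2

We use two problems with $x,y\in\mathbb R^4$ and $\|y_0\|=1$:

- **Problem I:** $f=x$, $g=y-x$, $x_0=y_0$. Here $\hat x_k=x_k$.
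- **Problem II:** $f=x-y$, $g=y$, $x_0=0$. Here $\hat x_k=x_k-y_k$.

Both have $y^*=0$ and satisfy Assumptions 1–3 with $\mu=L=1$.

By Gram–Schmidt, choose orthonormal vectors $v_k,v_k'$ that are orthogonal to $x_k$ and $y_k$ and are Borel functions of $(x_k,y_k)$. Let $A_k$ and $B_k$ be the values of $\sigma_1$ and $\sigma_2$ at $(\|\hat x_k\|^2,\|y_k\|^2)$. With independent uniform signs $\varepsilon_k,\varepsilon_k'$, set

$$
\xi_k=\varepsilon_k\sqrt{A_k}\,v_k,\qquad \psi_k=\varepsilon'_k\sqrt{B_k}\,v'_k .
$$

Assumption 4 holds. The argument below uses only the lengths and orthogonality of these vectors, so it applies to every sample path.

We need two elementary facts. First, for $P,A>0$ and real $b,\theta$, Cauchy–Schwarz gives

$$
(b-\theta)^2P+\theta^2A\ge\frac{b^2}{1/P+1/A}. \tag{A.4}
$$

Second, if $Q_0=1$, $Q_k>0$ and $\delta\in[0,1)$, then

$$
Q_{k+1}^{-1}\le Q_k^{-1}+\Gamma^{-1}Q_k^{-\delta}\ \text{ for all }k
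\quad\Longrightarrow\quad Q_k\ge(1+k/\Gamma)^{-1/(1-\delta)}. \tag{A.5}
$$

Indeed, concavity of $z\mapsto z^{1-\delta}$ shows that $Q_k^{-(1-\delta)}$ grows by at most $1/\Gamma$ per step.

Write $t=t_{\rm SA}$. Steps 1–5 prove part (a).

**Step 1: the cases governed by one exponent.** In Problem I, let $Q_k=\min_{c\in\mathbb R}\|cx_k+(1-c)y_k\|^2$. Then $Q_0=1$ and $Q_k\le\|x_k\|^2\wedge\|y_k\|^2$.

In the vector $cx_{k+1}+(1-c)y_{k+1}$, the coefficients of $x_k$ and $y_k$ sum to $1-c\alpha_k$, and the coefficient of $\xi_k$ is $-c\alpha_k$. Its squared norm is therefore at least $(1-c\alpha_k)^2Q_k+c^2\alpha_k^2A_k$. By (A.4), $Q_k$ stays positive and $Q_{k+1}^{-1}\le Q_k^{-1}+A_k^{-1}$. Since $A_k\ge\Gamma Q_k^{\delta_{1j}}$ for $j=1,2$, (A.5) proves (a) when $t=1/\Delta_{11}$ or $t=1/\Delta_{12}$.

From now on we use Problem II. Put $R_k=\|y_k\|^2$. By orthogonality and (A.4), $R_k$ stays positive and

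$$
R_{k+1}=(1-\beta_k)^2R_k+\beta_k^2B_k,\qquad R_{k+1}^{-1}\le R_k^{-1}+B_k^{-1}. \tag{A.6}
$$

We have $B_k\ge\Gamma R_k^{\delta_{22}}$, and also $B_k\ge\Gamma$ if $\delta_{21}=0$. So (A.5) proves (a) when $t=1/\Delta_{22}$ or $\delta_{21}=0$.

By Lemma 3, the only remaining case is the tracking regime with $s-a=u$. Writing $\delta=\delta_{21}$, we then have

$$
t=1+\delta s,\qquad 2s-u-\delta s=2,\qquad (1-\delta)s>(1-\delta)t>1. \tag{A.7}
$$

**Step 2: slow updates reduce tracking precision.** Let $P_k=\min_{c\in\mathbb R}\|y_k-cx_k\|^2$. Then $P_0=1$ and $P_k\le\|\hat x_k\|^2\wedge R_k$. We have

$$
y_{k+1}-cx_{k+1}=(1-\beta_k-c\alpha_k)y_k-c(1-\alpha_k)x_k+c\alpha_k\xi_k-\beta_k\psi_k .
$$

Orthogonality and (A.4) give

$$
P_{k+1}\ge\frac{(1-\beta_k)^2}{1/P_k+1/A_k}+\beta_k^2B_k>0. \tag{A.8}
$$

This inequality holds for all values of the exponents. Define

$$
J_k=\frac1{P_k},\qquad H_k=\frac{J_k^\delta}{\Gamma},\qquad J_k'=J_k+\frac1{A_k}+2H_k,\qquad \rho_k=\frac{\beta_k^2J_k}{2H_k}.
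$$

Note that $B_k\ge1/H_k$. In (A.8), bound $\beta_k^2B_k$ below by two copies of $\beta_k^2/(2H_k)$, and combine one copy with the first term using (A.4). This gives $P_{k+1}\ge1/J_k'+\beta_k^2/(2H_k)$. As $J_k\le J_k'$, we obtain

$$
J_{k+1}\le\frac{J_k'}{1+\rho_k}. \tag{A.9}
$$

**Step 3: a potential with bounded growth.** Fix a real $N\ge2$ for which $\tau=\min\{k:R_k\le N^{-t}\}$ is finite. Then $\tau\ge1$. We will show that $N\le C_3\tau$, with $C_3$ depending only on $\Gamma$ and $\delta_{11}$. Put

$$
T(J)=J^{\Delta_{11}}+N^{-\delta_{12}t}J,\qquad T_k=T(J_k),\qquad \ell_k=(\rho_k\wedge1)T_k .
$$

For $k<\tau$ we have $A_k\ge\Gamma(J_k^{-\delta_{11}}+N^{-\delta_{12}t})=\Gamma T_k/J_k$. We claim that, if $k<\tau$ and $T_k\le N$, then

$$
T_{k+1}\le T_k+C_1-c_1\ell_k,\qquad C_1=2+\frac6\Gamma,\quad c_1=1-2^{-\Delta_{11}}. \tag{A.10}
$$

We first show that $T(J_k')\le T_k+C_1$. If $J_k\le1$, then $J_k'\le1+3/\Gamma$, so $T(J_k')\le C_1$. If $J_k>1$, we use that $T(J)/J$ is nonincreasing:

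$$
T(J_k')\le T_k\frac{J_k'}{J_k}\le T_k+\frac1\Gamma+\frac2\Gamma\Big(J_k^{\delta-\delta_{11}}+N^{-\delta_{12}t}J_k^\delta\Big).
$$

The first term in parentheses is at most one because $\delta<\delta_{11}$. For the second, $T_k\le N$ gives $J_k\le N^{1+\delta_{12}t}$. That term is therefore at most $N^{\delta-\delta_{12}(1-\delta)t}$, which is at most one by (A.7) and $\delta<\delta_{12}$. So $T(J_k')\le T_k+C_1$ in both cases.

Next, $T(\theta J)\le\theta^{\Delta_{11}}T(J)$ for $0<\theta\le1$. Convexity and monotonicity give $(1+\rho)^{-\Delta_{11}}\le1-c_1(\rho\wedge1)$ for $\rho\ge0$. By (A.9),

$$
T_{k+1}\le T(J_k')-c_1(\rho_k\wedge1)T(J_k').
$$

Since $T(J_k')\ge T_k$, this proves (A.10).

**Step 4: progress of the slow variable uses up potential.** Let $\phi_k=1\wedge(N^{-t}/R_k)$ and $d_k=\phi_{k+1}-\phi_k$. For $k<\tau$, the identity in (A.6) gives $\phi_k\ge(1-\beta_k)^2\phi_{k+1}$. Together with the inequality in (A.6), this yields

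$$
d_k\le2|\beta_k|,\qquad d_k\le N^{-t}H_k=N^{-t}J_k^\delta/\Gamma .
$$

We claim that

$$
Nd_k\le C_2(1+\ell_k)\quad(k<\tau),\qquad C_2=1+\frac2\Gamma. \tag{A.11}
$$

There are three cases, and each uses (A.7).

- If $J_k\le N^s$, then $Nd_k\le N^{1-t+\delta s}/\Gamma=1/\Gamma$.
- If $J_k>N^s$ and $\rho_k\le1$, then $T_k\ge N^{s-u}$. Hence $\ell_k=\frac\Gamma2\beta_k^2J_k^{1-\delta}T_k\ge\frac\Gamma2\beta_k^2N^2$. It follows that $Nd_k\le2N|\beta_k|\le1+N^2\beta_k^2\le1+2\ell_k/\Gamma$.
- If $J_k>N^s$ and $\rho_k>1$, then $J_k^{1-\delta}\ge N$. Hence $Nd_k\le N^{-t}J_k/\Gamma\le T_k/\Gamma=\ell_k/\Gamma$.

**Step 5: summation.** Set $C_3=2C_2\big(1+(2+C_1)/c_1\big)$. If $2+C_1\tau>N$, then $N\le C_3\tau$ at once.

Otherwise, since $T_0\le2$, induction with (A.10) gives $T_k\le2+C_1k\le N$ for all $k\le\tau$. Summing (A.10) then gives $c_1\sum_{k<\tau}\ell_k\le2+C_1\tau$. Summing (A.11), with $\phi_0=N^{-t}\le\frac12$ and $\phi_\tau=1$, gives

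$$
\frac N2\le C_2\Big(\tau+\frac{2+C_1\tau}{c_1}\Big).
$$

So $N\le C_3\tau$ in this case too.

Now fix $k\ge1$. If $R_k\le2^{-t}$, take $N=R_k^{-1/t}$. Then $\tau\le k$, and therefore $R_k\ge(C_3k)^{-t}$. If $R_k>2^{-t}$, the same bound holds because $C_3\ge2$. This proves (a).

**Proof of (b).** Use Problem II, and let $G_k$ be the $2\times2$ Gram matrix of $(\hat x_k,y_k)$. It is deterministic, because the step sizes are deterministic and the noise is orthogonal to the iterates. We have

$$
\hat x_{k+1}=(1-\alpha_k)\hat x_k+\beta_ky_k-\alpha_k\xi_k+\beta_k\psi_k,\qquad y_{k+1}=(1-\beta_k)y_k-\beta_k\psi_k .
$$

Hence $G_{k+1}\succeq U_kG_kU_k^\top+\beta_k^2B_k\,hh^\top$, where $h=(1,-1)^\top$ and $U_k=I+\mathcal O(1/k)$.

Choose $\epsilon\in(0,\frac12)$ so small that, for large $k$ and $(1-\epsilon)k\le j<k$, both entries of $U_{k-1}\cdots U_{j+1}h$ have modulus at least $\frac12$. Unrolling the matrix inequality gives

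$$
\|\hat x_k\|^2\wedge\|y_k\|^2\ge\frac\Gamma4\sum_{(1-\epsilon)k\le j<k}\beta_j^2\|\hat x_j\|^{2\delta_{21}} .
$$

Let $b_k=k^{1/\Delta_{21}}(\|\hat x_k\|^2\wedge\|y_k\|^2)$, which is positive for $k\ge1$ by (A.8). Since $1+\delta_{21}/\Delta_{21}=1/\Delta_{21}$, there are $c_2>0$ and $k_1\ge2$ such that

$$
b_k\ge c_2\min_{1\le j<k}b_j^{\delta_{21}}\qquad(k\ge k_1).
$$

By induction, $b_k\ge c_2^{1/\Delta_{21}}\wedge\min_{1\le j<k_1}b_j>0$ for all $k\ge1$. ∎

### A.6 Proof of Theorem 3

Write $s=s_\star$ and $t=t_\star$. Put $X^m=\mathbb E\|x^m-\lambda(y^m)\|^2$ and $Y^m=\mathbb E\|y^m-y^*\|^2$. Since $\bar\delta<1$, we can choose $M\ge1$ such that, with $\Lambda=2\Gamma(3^tM)^{\bar\delta}$,

$$
M\ge\nu_0^tY^0,\qquad M\ge4Dj_0^s\|x_0-x^*\|^2,\qquad \alpha^2\Lambda\le M/D .
$$

We prove by induction that $Y^m\le M\nu_m^{-t}$. This holds for $m=0$. Assume it holds for $m$.

**First stage.** Let $E_j$ be the mean squared distance from the $j$-th inner iterate to $\lambda(y^m)$. We claim that $E_j\le(M/D)(j+j_0)^{-s}$ for $0\le j\le N_m$. For $j=0$,

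$$
E_0\le2\|x_0-x^*\|^2+2L^2M/\nu_0\le(M/D)j_0^{-s}.
$$

Suppose the claim holds at some $j<N_m$, and put $i=j+j_0$. Since $i\le3\nu_m$, we have $Y^m\le3^tMi^{-t}$. By Jensen's inequality and Lemma 3(iii), the fast noise has second moment at most $\sigma_1(E_j,Y^m)\le\Lambda i^{1-s}$. Using (A.1) with $r=0$, and then (A.3),

$$
E_{j+1}\le\Big(1-\frac{2s}{i}\Big)E_j+\alpha^2\Lambda i^{-1-s}\le\frac MD\,i^{-s}\Big(1-\frac si\Big)\le\frac MD(i+1)^{-s}.
$$

This proves the claim. In particular, $X^m\le(M/D)\nu_m^{-s}$.

**Second stage.** The $N_m$ slow noises are martingale differences observed at one point. By Jensen's inequality and Lemma 3(iii), their average has second moment at most $\sigma_2(X^m,Y^m)/N_m\le\Lambda\nu_m^{-t}$. The derivation of (A.2), together with $s\ge t$ and $\Lambda/M\le1/D\le\mu/4$, gives

$$
Y^{m+1}\le M\nu_m^{-t}\Big(1-\mu\eta+\frac{K\eta}{D}+\frac{\eta^2\Lambda}{M}\Big)\le M\nu_m^{-t}\Big(1-\frac{\mu\eta}2\Big)=M\nu_{m+1}^{-t}.
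$$

This completes the induction.

If $m$ is the last epoch completed within $n$ queries, then

$$
n<\sum_{l\le m+1}2N_l\le\frac{4q^2}{q-1}\,\nu_m .
$$

The bounds on $X^m$ and $Y^m$ now give the theorem. The values $n<2N_0$ are covered by enlarging $C$. ∎

### A.7 Proof of Theorem 4

We first prove a claim that is valid for all $\delta_{ij}\in[0,1]$. Let $r_1,r_2\in[0,1]$ satisfy

$$
8nr_1^2\le\Gamma\big(r_1^{2\delta_{11}}\vee r_2^{2\delta_{12}}\big), \tag{A.12}
$$

$$
r_2=r_1\quad\text{or}\quad 8nr_2^2\le\Gamma\big(r_1^{2\delta_{21}}\vee r_2^{2\delta_{22}}\big). \tag{A.13}
$$

The claim is that there are two admissible problems on which every algorithm has

$$
\overline{\mathbb E}\,|\tilde x-\lambda(\tilde y)|^2\ge r_1^2/2,\qquad \overline{\mathbb E}\,|\tilde y-y^*|^2\ge r_2^2/2. \tag{A.14}
$$

**The two problems.** For $\theta\in\{-1,1\}$, let $f_\theta=x-\theta r_1$. If $r_2=r_1$, let $g_\theta=y-x$, observed without noise. Otherwise let $g_\theta=y-\theta r_2$. In both cases $\lambda\equiv\theta r_1$, $y^*=\theta r_2$, and Assumptions 1–3 hold with $\mu=L=1$.

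**The noise.** At a query $(x,y)$, let $\theta_i=\theta_i(x,y)$ maximize $\sigma_i(|x-\theta r_1|^2,|y-\theta r_2|^2)$ over $\theta$, with ties resolved as $+1$. Every real number is at distance at least $r$ from one of $\pm r$. The maximum is therefore at least $\Gamma(r_1^{2\delta_{i1}}\vee r_2^{2\delta_{i2}})$.

Draw a fresh variable $\chi\sim\mathrm{Bernoulli}(1/(2n))$. In problem $\theta$, report

$$
f_{-\theta_1}(x,y)+2n\chi\,\big[f_\theta(x,y)-f_{-\theta_1}(x,y)\big]
$$

as the observation of $f$. Its mean is $f_\theta(x,y)$. Its variance is zero if $\theta=-\theta_1$, and at most $8nr_1^2$ if $\theta=\theta_1$. By (A.12), it obeys Assumption 4 in both problems.

If $r_2\ne r_1$, define the observation of $g$ in the same way, using $\theta_2$ and the same $\chi$. It is admissible by (A.13).

**Coupling.** Run the algorithm on both problems with the same internal randomness and the same Bernoulli variables. With probability at least $\frac12$, all $n$ of these variables vanish. On that event the two runs have identical queries, observations and outputs. Since $\frac12\sum_\theta(z-\theta r)^2\ge r^2$ for every $z$, (A.14) follows.

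**Choice of $r_1,r_2$.** Fix $\epsilon\in(0,1]$ with $8\epsilon\le\Gamma\epsilon^{\bar\delta}$, and put $r_1^2=\epsilon n^{-s_\star}$ and $r_2^2=\epsilon n^{-t_\star}$. By Lemma 3(iii), the right side of (A.12) is at least $\Gamma\epsilon^{\bar\delta}n^{1-s_\star}\ge8nr_1^2$.

If $t_\star=s_\star$, then $r_2=r_1$. Otherwise Lemma 3(iii) gives $\delta_{21}s_\star\wedge\delta_{22}t_\star=t_\star-1$, and the inequality in (A.13) follows in the same way. Thus the theorem holds with $c=\epsilon/2$. ∎

### A.8 Proof of Corollary 1

Put $\kappa=1\wedge\frac{\Gamma}{8n}$. Each of the following choices satisfies (A.12) and (A.13).

- If $\delta_{1j}<1$ for some $j$, take $r_1^2=r_2^2=\kappa^{1/\Delta_{1j}}$.
- If $\delta_{22}<1$, take $r_1=0$ and $r_2^2=\kappa^{1/\Delta_{22}}$.
- If $\delta_{21}<1$, take $r_2^2=\kappa^{(1+\delta_{21})/\Delta_{21}}$ and $r_1^2=\kappa r_2^2$.

In each case (A.14) is a polynomial lower bound. ∎

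### A.9 Proof of Theorem 5

Let $\gamma=\gamma_1\wedge\gamma_2=t-1$. Both noise variances are at most $\Gamma(1+k_0)^\gamma n_k^{-\gamma}$. So (6) holds with $a=1$, $s=t$ and $p=0$, and Lemma 2 gives the upper bound.

For the lower bound, put $r^2=(1\wedge\frac\Gamma8)n^{-t}$. Use the construction of Appendix A.7 with $\theta_1=\theta_2=1$ for the first $n$ queries, and give exact observations afterwards.

- If $\gamma=\gamma_1$, take $r_1=r_2=r$, so that only $f$ is noisy.
- Otherwise take $r_1=0$ and $r_2=r$, so that only $g$ is noisy.

At each query $k<n$, the noisy observation has variance at most $8nr^2\le\Gamma n^{-\gamma}\le\Gamma(k+1)^{-\gamma}$. Hence Assumption 5 holds. The coupling argument of Appendix A.7 gives $\overline{\mathbb E}\,|\tilde y-y^*|^2\ge r^2/2$, so the bound holds on at least one of the two problems. ∎
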